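\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cint}{\boldsymbol{\cdot}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Collective survival of investors in a continuous-time market with
short-lived assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
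In Zhitlukhin's market model with short-lived assets, we fix the strategies
of finitely many investors, called a team, and determine which of them can be
driven out by outsiders. For arbitrary payoffs and strategies, the team's
share of wealth stays away from zero against all outsiders if and only if
some mixture of its strategies with supermartingale weights is close to the
canonical survival strategy and the weights satisfy a jump condition, which
is automatic for continuous payoffs. One outsider with arbitrarily small
capital can eliminate, all at once, every member who can be eliminated at
all. We show by example that a team may withstand the canonical survival
strategy and still lose the whole market to another one.
\end{abstract}

\section{Introduction}

This paper studies survival of groups of investors in the market model of
Zhitlukhin \cite{Z}, in which asset payoffs are shared in proportion to the
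amounts invested. A strategy is called \emph{survival} if the share of total
wealth held by its user stays away from zero whatever the other investors do.
In \cite{Z}, a survival strategy $\hl$ is constructed from the law of the
payoffs, and every other survival strategy is shown to be asymptotically
close to it.

Suppose now that nobody in the market knows $\hl$. For instance, each
investor may simply hold one asset. None of these strategies need be
survival. However, wealth flows to those who hold underpriced assets, so the
aggregate portfolio of the group adjusts by itself. We ask \emph{when such a
group cannot be driven out of the market, and which of its members are safe}.
We call the group a team, although its members neither coordinate nor
exchange wealth.

The question does not reduce to the one about a single strategy, because the
distribution of wealth inside the team depends on prices, and outsiders can
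move prices. It may pay an outsider to enrich one member for a long time in
order to weaken another, who will be needed later.

Our main result is a complete answer. We mix the strategies of the members
with weights that are non-negative \emph{supermartingales}. Suppose the
mixture is close to $\hl$, and the weights respond to jumps of the payoffs
approximately as the members' wealth would. Then every member whose weight
has a positive limit is safe. Conversely, there is one such system of weights
for which a single outsider, however small initially, can eliminate all the
members whose weights tend to zero. These results need no assumptions beyond
those of the model.

For the team of single-asset investors the criterion takes an unexpected
form. Suppose the payoffs are continuous, $\hl$ is uniformly positive, and
the intrinsic clock of the market runs to infinity. Then the team survives
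exactly when $\hl$ is a semimartingale on $[0,\infty]$ up to a
square-integrable error. In particular, very slow deterministic oscillations
of the payoff rates can be fatal to a team which is in no danger from $\hl$
itself. Also, the same payoff process can be harmless when its changes come
as a surprise and fatal when they are known in advance.

Sufficiency is proved with a weighted sum of logarithms of the members'
shares. For necessity, the key idea is to treat prices, rather than the
portfolio, as the outsider's control. The logarithms of the shares are convex
functions of prices, and the weights arise as Lagrange multipliers for the
constraint that shares cannot grow without bound. An auxiliary market with
reduced payoffs then turns the desired prices into ones that a small outsider
can produce.

Section~\ref{s-model} recalls the model, and Section~\ref{s-teams} defines
survival teams and weights. Section~\ref{s-results} states the results and
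compares them with earlier work. All proofs are in Section~\ref{s-proofs}.

\section{The market model}
\label{s-model}

\subsection{Notation}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$
satisfying the usual conditions, and assume without loss of generality that
$\F=\F_\infty$. For vectors, $xy$ is the scalar product, $|x|$ is the
$l_1$-norm and $\|x\|$ is the Euclidean norm. Ratios, square roots,
inequalities and addition of a number are understood coordinatewise. Unless
stated otherwise, $0/0=0$ and $0\cdot\infty=0$.

We write $f\cint G_t=\int_{(0,t]}f_s\,dG_s$, with summation over coordinates
if both $f$ and $G$ are vectors. The stochastic exponential is denoted by
$\e$, the continuous part of a non-decreasing process $G$ by $G^c$, and
$G_{0-}=G_0$. Relations between processes hold up to indistinguishability.
Standard facts of stochastic calculus are taken from \cite{DM,JS}.

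\subsection{The general model}

There are $M\ge2$ investors and $N\ge2$ assets. The cumulative payoffs
$X=(X^1,\dots,X^N)$ and the cumulative proportion of invested wealth $V$ are
adapted non-decreasing \cadlag\ processes starting from zero, and
$\Delta V\le\gamma$ for a constant $\gamma<1$. A \emph{strategy} is a
predictable process with values in the standard simplex of $\R^N$. If
investor $m$ uses a strategy $\lambda^m$, the wealth processes satisfy
\begin{equation}
\label{wealth}
dY^m=F^m\,dX-Y^m_-\,dV,\qquad
F^{m,n}=\frac{\lambda^{m,n}Y^m_-}{\sum_j\lambda^{j,n}Y^j_-},
\end{equation}
where $F^{m,n}=1/M$ if the denominator vanishes. For non-random $Y_0^m>0$,
this equation has a unique adapted \cadlag\ solution with $Y>0$ and $Y_->0$
\cite[Proposition~1]{Z}. This is the only result of \cite{Z} that our proofs
use.

The total wealth $W=|Y|$ satisfies $dW=d|X|-W_-dV$, so it does not depend on
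the strategies. We keep $W_0$ fixed. Define the shares, the normalized prices
and the relative payoffs by
\[
r^m=\frac{Y^m}{W},\qquad \pi=\sum_m r^m_-\lambda^m,\qquad R=\frac1W\cint X .
\]
Note that $|\Delta R|<1$. Since $dY^m=W\,dr^m+r^m_-\,dW$, equation
\eqref{wealth} is equivalent to
\begin{equation}
\label{shares}
dr^m=(F^m-r^m_-)\,dR,
\end{equation}
where $F^{m,n}=r^m_-\lambda^{m,n}/\pi^n$ whenever $\pi^n>0$.

Let $H$ be the compensator of $|R|$, and let $\hl$ be a strategy such that
$\hl\cint H$ is the compensator of $R$. These are the process $H$ and the
survival strategy $\hl$ of \cite{Z}. We have $\Delta H\le1$, and
\begin{equation}
\label{comp}
\E(f\cint R_T)=\E\bigl((\hl f)\cint H_T\bigr)
\end{equation}
for every predictable $f$ with values in $[0,\infty]^N$ and every stopping
time $T$. In particular, $dR^n$ does not charge the set $\{\hl^n=0\}$.

\section{Survival teams}
\label{s-teams}

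\subsection{The notion of collective survival}

A \emph{team} consists of investors $1,\dots,K$ with given strategies
$\lambda^1,\dots,\lambda^K$. Its share is $\rho=r^1+\dots+r^K$. A
\emph{market containing the team} is specified by a number $M>K$, non-random
initial shares $r_0^m>0$ with sum $1$, and arbitrary strategies of the
\emph{outsiders} $K+1,\dots,M$.

We call the team \emph{survival} if $\inf_t\rho_t>0$ a.s.\ in every market
containing it. We say that member $k$ is \emph{safe on an event} $B$ if
$\inf_t r^k_t>0$ a.s.\ on $B$ in every such market.

\subsection{Mixtures with supermartingale weights}

To motivate the definitions, let $R_t=pt$, where $p$ is a strictly positive
vector in the simplex. Suppose that $p=\sum_k w^k\lambda^k$ with constants
$w^k>0$. Then, whatever the prices are,
\[
\frac{d}{dt}\sum_k w^k\ln r^k_t=\sum_n\frac{(p^n)^2}{\pi^n_t}-1\ge0 .
\]
Every term $w^k\ln r^k$ is negative, so all the members are safe. For the
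same reason, decreasing a weight only increases the sum, while a martingale
change of a weight does not affect it on average.

By \emph{weights} we therefore mean a process $w=(w^1,\dots,w^K)$ whose
coordinates are \cadlag\ supermartingales with values in $[0,1]$. The limit
$w_\infty$ exists. Recall that $w^k$ stays at zero once $w^k$ or $w^k_-$
vanishes, so $\inf_t w^k_t>0$ on $\{w^k_\infty>0\}$. Given weights, put
\[
\bl=\frac1{|w_-|}\sum_k w^k_-\lambda^k,\qquad
q=\frac{\bl+\hl}{2},\qquad
g^k=1+\Bigl(\frac{\lambda^k}{q}-1\Bigr)\Delta R,
\]
with $\bl=\hl$ where $|w_-|=0$. Thus $g^k>0$ is the factor by which the share
of member $k$ would jump if the prices were $q$. Finally, let
\[
D(u,v)=u\ln(u/v)-u+v\ge0,\qquad D(0,v)=v .
\]
We will use the following two conditions on a path of $w$:
\begin{enumerate}[label=(\alph*),itemsep=1mm]
\item $\bigl\|\sqrt{\bl}-\sqrt{\hl}\,\bigr\|^2\cint H_\infty<\infty$;
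\item $\sum_{t>0}D(w^k_t,\;g^k_t w^k_{t-})<\infty$ for every $k$.
\end{enumerate}

\section{Main results}
\label{s-results}

\subsection{Statements}

The first two theorems hold for any team and any processes $X,V$.

\begin{theorem}
\label{t-safe}
For any weights $w$, member $k$ is safe on the event where \textup{(a)} and
\textup{(b)} hold and $w^k_\infty>0$.
\end{theorem}

The next theorem shows that there is no other way to be safe.

\begin{theorem}
\label{t-kill}
There exist weights $w^*$ with the following properties.

\noindent 1) Conditions \textup{(a)}, \textup{(b)} hold for $w^*$ a.s.\ on
$\{|w^*_\infty|>0\}$.

\noindent 2) For $M=K+1$ and any initial shares, the outsider has a strategy
under which, for every $k\le K$,
\[
\lim_{t\to\infty}r^k_t=0\quad\text{a.s.\ on }\{w^{*k}_\infty=0\}.
\]
\end{theorem}

Hence $\{w^{*k}_\infty>0\}$ is the largest event on which member $k$ is safe,
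and one strategy of the outsider removes each member outside the
corresponding event. This strategy depends on the team's strategies and on
the initial shares. Our proof of its existence is not constructive. The two
theorems immediately give a criterion for survival.

\begin{corollary}
\label{c-team}
A team is survival if and only if there exist weights such that, with
probability one, $|w_\infty|>0$ and \textup{(a)}, \textup{(b)} hold. If it is
not survival, then a single outsider with any positive initial share has a
strategy under which that share tends to $1$ with positive probability.
\end{corollary}

Condition (b) often simplifies.

\begin{proposition}
\label{p-jumps}
1) If $X$ is continuous, then \textup{(b)} holds a.s.\ for any weights.

\noindent 2) Suppose $\hl\ge c$ for a constant $c>0$. Then, a.s.\ on the
event where \textup{(a)} holds and $w^k_\infty>0$, the $k$-th series in
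\textup{(b)} converges if and only if
\[
\sum_{t>0}\bigl((\lambda^k_t/\hl_t-1)\Delta R_t\bigr)^2<\infty .
\]
\end{proposition}

Consider next the \emph{team of specialists}, in which $K=N$ and member $n$
invests only in asset $n$. A \emph{semimartingale on} $[0,\infty]$ is a
process which has a finite limit at infinity and becomes a semimartingale
when $[0,\infty]$ is mapped onto $[0,1]$ by a deterministic time change. A
non-random \cadlag\ function has this property exactly when its total
variation is finite.

\begin{theorem}
\label{t-spec}
Suppose $\hl\ge c$ for a constant $c>0$, and $H_\infty=\infty$ a.s. The team
of specialists is survival if and only if there is an $\R^N$-valued
semimartingale $S$ on $[0,\infty]$ such that
\[
\|\hl-S_-\|^2\cint H_\infty
+\sum_{t>0}\bigl\|\Delta R_t-|\Delta R_t|\,\hl_t\bigr\|^2<\infty
\quad\text{a.s.}
\]
\end{theorem}

The following examples show how teams differ from single investors.

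\begin{proposition}
\label{p-ex}
Let $N=2$, $W_0=1$, $V_t=t$ and $X_t=\int_0^t(p_s,1-p_s)\,ds$, so that
$H_t=t$ and $\hl=(p,1-p)$. Consider the team of specialists and one outsider,
with arbitrary initial shares.

\noindent 1) Let $p_t=\frac12+\frac14\sin\ln\ln(t+3)$. If the outsider uses
$\hl$, the shares of both members stay away from zero. Nevertheless, the
outsider has a strategy under which $\rho_t\to0$ a.s.

\noindent 2) Let
$p_t=\frac12+\frac14\tanh\bigl(\sum_{i\ge1:\,2^i<t}\zeta_i/i\bigr)$, where
$\zeta_i$ are independent symmetric signs. If $\F_t$ is generated by
$\{\zeta_i:2^i\le t\}$, the team is survival. If every $\F_t$ is generated by
all the signs, the outsider has a strategy under which $\rho_t\to0$ a.s.

\noindent 3) Let $p_t=(t+1)/(t+2)$. Then member 1 is safe on $\Omega$, while
the outsider can make $r^2_t\to0$ a.s. If member 2 is absent from the start,
the outsider can make $r^1_t\to0$ a.s.
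\end{proposition}

Our last result treats constant strategies and i.i.d.\ payoff proportions in
discrete time. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ vectors in the simplex
which generate the filtration and whose coordinates are linearly independent
random variables. Put $p=\E\xi_1$. Let $\delta_i\in[0,\gamma]$ be non-random
with $\sum_i\delta_i=\infty$, and let $W_0=1$, $V_t=\sum_{i\le t}\delta_i$,
$X_t=\sum_{i\le t}\delta_i\xi_i$.

\begin{proposition}
\label{p-iid}
In this model, a team of constant non-random strategies is survival if and
only if either one of them equals $p$, or their convex hull contains $p$ and
$\sum_i\delta_i^2<\infty$.
\end{proposition}

\subsection{Relation to other results in the literature}

Survival of a single strategy in markets with short-lived assets was studied
in discrete time by Blume and Easley \cite{BE}, Evstigneev, Hens and
Schenk-Hopp\'e \cite{EHS}, and Amir, Evstigneev and Schenk-Hopp\'e
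\cite{AES}. The last of these papers introduced the submartingale method for
the logarithm of the share.

The work closest to ours is \cite{Z}. It gives a sufficient condition for
survival of one strategy in terms of relative entropy, and a necessary
condition in terms of the Euclidean distance. For groups, its Theorem~3 gives
a necessary condition: their wealth-weighted strategy must be close to $\hl$
if they are to survive against $\hl$. A similar statement is proved in
\cite{Z2} for a model in which investors may also hold cash. This
wealth-weighted strategy is itself an outcome of the market dynamics, whereas
(a) and (b) do not involve the solution of the wealth equation.

In \cite{AES,Z}, and in the recent paper \cite{PM} on prediction markets,
necessary conditions are obtained by letting the opponent use the optimal
strategy. For a single investor, this test is decisive when $H$ is continuous
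and the coordinates of both strategies stay away from zero (see Theorem~1,
Proposition~4 and the proof of Theorem~2 in \cite{Z}).
Proposition~\ref{p-ex} shows that it is not decisive for teams, so
Theorem~\ref{t-kill} needs a different method. Coexistence of several
non-optimal rules is analyzed in \cite{BDG,Z3}, for populations in which all
the strategies are specified and constant.

With constant payoff rates and constant strategies, \eqref{shares} is the
resource competition model of Posfai, Taillefumier and Wingreen \cite{PTW}.
They found that species coexist when the supply vector lies in the convex
hull of their strategies. The functions $\sum_k w^k\ln r^k$ with constant
weights are a classical tool for such equations \cite{HS}.
Corollary~\ref{c-team} identifies what replaces the convex hull when payoffs
and strategies are arbitrary processes and the invader may plan ahead.

Supermartingales are familiar dual variables for short-sale constraints in
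arbitrage theory \cite{JK}, and the separation and exhaustion arguments below
follow the usual pattern of that theory. The first step of Lemma~\ref{l-sep}
is the standard proof of a minimax theorem \cite{Fan}. The integral in (a) is
of the same type as the Hellinger processes in criteria for absolute
continuity of measures \cite[Chapter~IV]{JS}.

\section{Proofs}
\label{s-proofs}

We begin by expressing the members' shares through prices. A \emph{price
process} is a predictable process $\pi$ with values in the simplex such that
$(\lambda^k/\pi)\cint R$ is finite-valued for all $k\le K$. We call it
\emph{positive} if $\pi^n>0$ whenever $\hl^n>0$, and \emph{regular} if
$\pi\ge c\hl$ for a constant $c>0$. By \eqref{comp}, the latter inequality
alone implies
\begin{equation}
\label{reg}
\E\bigl((\lambda^k/\pi)\cint R_T\bigr)\le c^{-1}\E H_T .
\end{equation}
In particular, $\hl$ and $q$ are regular price processes.

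For a price process $\pi$, put
\begin{gather*}
\ell^k(\pi)=1+(\lambda^k/\pi-1)\Delta R,\\
z^k_t(\pi)=\ln\e\bigl((\lambda^k/\pi-1)\cint R\bigr)_t
=(\lambda^k/\pi-1)\cint R^c_t+\sum_{s\le t}\ln\ell^k_s(\pi).
\end{gather*}
In the sense of measures,
\begin{equation}
\label{zbounds}
d\ln\e(-|R|)\le dz^k(\pi)\le(\lambda^k/\pi)\,dR .
\end{equation}
The prices $\pi$ of any market containing the team form a price process,
because $\lambda^k/\pi\le1/r^k_-$. By \eqref{shares},
\begin{equation}
\label{rz}
r^k\ge r^k_0e^{z^k(\pi)},\quad\text{with equality if $\pi$ is positive.}
\end{equation}

As a function of $\pi$, the quantity
$\ell^k(\pi)=1-|\Delta R|+\sum_n\lambda^{k,n}\Delta R^n/\pi^n$ is a sum of
log-convex functions, so its logarithm is convex. Hence a finite or countable
convex combination $\pi=\sum_i\theta_i\pi_i$ of price processes, which is
again a price process, satisfies
\begin{equation}
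\label{convex}
z^k(\pi)\le\sum_i\theta_iz^k(\pi_i),\qquad
z^k_-(\pi)\le\sum_i\theta_iz^k_-(\pi_i).
\end{equation}
The lower bound in \eqref{zbounds} justifies interchanging the sum and the
integral.

\begin{lemma}
\label{l-ent}
If $u$ is a \cadlag\ supermartingale with values in $[0,1]$, then
$\E\sum_{t>0}D(u_t,u_{t-})\le1$.
\end{lemma}

\pf{Proof} For $\epsilon>0$, the function
$\varphi(x)=D(x+\epsilon,1+\epsilon)$ is smooth, convex and non-increasing on
$[0,1]$, with $0\le\varphi\le1+\epsilon$. Moreover,
$\varphi(x)-\varphi(y)-\varphi'(y)(x-y)=D(x+\epsilon,y+\epsilon)$. By It\^o's
formula,
\[
\varphi'(u_-)\cint u_t+\sum_{s\le t}D(u_s+\epsilon,u_{s-}+\epsilon)
\le\varphi(u_t)-\varphi(u_0)\le1+\epsilon .
\]
The first term is a local submartingale. Localize, take expectations, and let
$t\to\infty$ and $\epsilon\to0$ using Fatou's lemma. \qed

\bigskip
With any weights $w$ we associate the processes
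\begin{gather*}
h=1-\sum_n\frac{\hl^n\bl^n}{q^n}
=\sum_n\frac{(\hl^n-\bl^n)^2}{2(\hl^n+\bl^n)},\qquad
J_t=\sum_k\sum_{s\le t}D(w^k_s,g^k_sw^k_{s-}),\\
\Gamma=(|w_-|h)\cint H+J .
\end{gather*}
Let $J^0$ be defined as $J$ with $g^k$ replaced by $1$. By
Lemma~\ref{l-ent}, $\E J^0_\infty\le K$. We will use the identity
\begin{equation}
\label{ident}
u\ln\ell=D(u,v)-D(u,\ell v)+v(\ell-1),
\end{equation}
valid for $\ell>0$ if either $u\ge0$, $v>0$ or $u=v=0$. It gives
\begin{equation}
\label{wz}
\sum_kw^k\cint z^k(q)=J^0-J+\bigl(|w_-|(\bl/q-1)\bigr)\cint R .
\end{equation}
In particular, $\Gamma$ is finite-valued. The process $h$ takes values in
$[0,1]$ and lies between one half of the integrand in (a) and that integrand.
Therefore,
\begin{equation}
\label{equiv}
\text{on }\{|w_\infty|>0\},\quad
\text{(a) and (b) hold}\iff\Gamma_\infty<\infty .
\end{equation}

\pf{Proof of Theorem~\ref{t-safe}} Take any market containing the team and
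let $\pi$ be its prices. Put $x^k=-\ln r^k_0-z^k(\pi)$ and
$\Phi=\sum_kw^kx^k$. By \eqref{rz}, $x^k\ge-\ln r^k\ge0$. Since $x^k$ has
finite variation,
\begin{equation}
\label{parts}
\Phi=\Phi_0+\sum_kx^k_-\cint w^k+\sum_kw^k\cint x^k .
\end{equation}

Let us estimate the last sum. Put $f^{k,n}=\lambda^{k,n}\pi^n/(q^n)^2$ where
$q^n>0$, and $f^{k,n}=0$ elsewhere. Where $q^n>0$, and hence $dR^n$-a.e., the
ratio $\lambda^{k,n}/q^n$ is the geometric mean of $\lambda^{k,n}/\pi^n$ and
$f^{k,n}$. This includes the case $\pi^n=0$, since then $\lambda^{k,n}=0$.
Consequently,
\begin{equation}
\label{amgm}
1-\lambda^k/\pi\le1+f^k-2\lambda^k/q,\qquad
(g^k)^2\le\ell^k(\pi)\,\tilde\ell^k,
\end{equation}
where $\tilde\ell^k=1+(f^k-1)\Delta R$ and the second inequality is the
Cauchy--Schwarz inequality. Applying \eqref{ident} with $\ell=\tilde\ell^k$
and with $\ell=g^k$, and dropping non-positive terms, we get
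\[
w^k\Delta x^k\le w^k\ln\tilde\ell^k-2w^k\ln g^k
\le2D(w^k,g^kw^k_-)+w^k_-(1+f^k-2\lambda^k/q)\Delta R .
\]
The first inequality in \eqref{amgm} gives the matching bound for the
continuous part. Thus
\begin{equation}
\label{kappa}
\sum_kw^k\cint x^k\le2J+\kappa\cint R,\qquad
\kappa^n=|w_-|\Bigl(1+\frac{\bl^n\pi^n}{(q^n)^2}-\frac{2\bl^n}{q^n}\Bigr).
\end{equation}
We have $\kappa^n\ge-3K$. Since $\hl^n\bl^n\le(q^n)^2$ and $|\pi|=1$, we also
have $\hl\kappa\le2|w_-|h$. By \eqref{comp}, the process $\kappa\cint R$ has
locally integrable variation, and
\[
L=\sum_kx^k_-\cint w^k+\kappa\cint R-2(|w_-|h)\cint H
\]
is a local supermartingale. Relations \eqref{parts} and \eqref{kappa} yield
\begin{equation}
\label{Phi}
0\le\Phi\le\Phi_0+L+2\Gamma .
\end{equation}

As $\Delta w^k\ge-w^k_-$, we have $\Delta L\ge-\Phi_--5K$. Taking left limits
in \eqref{Phi}, we obtain
\[
L=L_-+\Delta L\ge-\Phi_0-2\Gamma_--5K .
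\]
The variable $\Phi_0$ is bounded. Hence, for each $i$, the process $L$
stopped at $\inf\{t:\Gamma_t\ge i\}$ is bounded below by a constant and has a
finite limit. It follows that $\sup_t\Phi_t<\infty$ a.s.\ on
$\{\Gamma_\infty<\infty\}$. If also $w^k_\infty>0$, then
$-\ln r^k\le\Phi/w^k$ is bounded. It remains to use \eqref{equiv}. \qed

\bigskip
The proof of Theorem~\ref{t-kill} requires four lemmas. The first two
describe prices that an outsider can produce. In them, $M=K+1$ and the
initial shares are fixed. A positive price process is called
\emph{attainable} if it coincides with the market prices for some strategy of
the outsider. The corresponding shares are $r^k(\pi)=r^k_0e^{z^k(\pi)}$.

\begin{lemma}
\label{l-att}
1) Let $\pi$ be a positive price process and $\tau$ a stopping time such that
\begin{equation}
\label{feas}
\sum_{k\le K}r^k_0e^{z^k_{t-}(\pi)}\lambda^k_t\le\pi_t
\quad\text{for }t\le\tau .
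\end{equation}
Then some attainable price process equals $\pi$ for $t\le\tau$.

\noindent 2) A countable convex combination $\pi=\sum_i\theta_i\pi_i$ of
attainable price processes is attainable, and
$\ln r^k(\pi)\le\theta_i\ln r^k(\pi_i)$ for all $k\le K$ and all $i$.
\end{lemma}

\pf{Proof} 1) Put $u^k=r^k_0e^{z^k(\pi)}$ for $k\le K$,
$u^M=1-\sum_{k\le K}u^k$, and $b=\pi-\sum_{k\le K}u^k_-\lambda^k$. Up to time
$\tau$ we have
\[
b\ge0,\qquad |b|=u^M_-,\qquad du^M=(b/\pi-u^M_-)\,dR .
\]
Hence $u^M\ge u^M_0\e(-|R|)$ there, so $u^M$ and $u^M_-$ are strictly
positive. Let the outsider use $b/u^M_-$ for $t\le\tau$ and $\hl$ afterwards.
Then $u$ solves \eqref{shares} up to $\tau$, with prices $\pi$. By uniqueness
for \eqref{wealth}, applied to $X$ and $V$ stopped at $\tau$, these are the
actual shares and prices. After $\tau$ the prices are at least $r^M_-\hl$, so
the resulting price process is positive.

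2) Each $\pi_i$ satisfies \eqref{feas} with $\tau=\infty$. By \eqref{convex}
and convexity of the exponential, so does $\pi$, which is therefore
attainable. Finally, $\ln r^k(\pi)\le\sum_i\theta_i\ln r^k(\pi_i)$, and all
terms of this sum are non-positive. \qed

\begin{lemma}
\label{l-small}
There is $\epsilon_0\in(0,1)$, depending only on $\rho_0$, with the following
property. For every regular price process $\phi$ and every
$\alpha\in(0,\epsilon_0]$, there is an attainable price process under which
\[
\ln r^k_t\le\alpha z^k_t(\phi)\quad\text{for all }k\le K,\ t\ge0
\]
on the event $\{\alpha\max_k\sup_tz^k_t(\phi)\le\epsilon_0\}$.
\end{lemma}

\pf{Proof} Choose $\beta>1$ with $\beta\rho_0<1$, and then $\epsilon_0$ with
$e^{\epsilon_0}\le(1-\epsilon_0)\beta$. Consider the auxiliary model with
$X'=(1-\alpha)R$, $V'=|X'|$ and $W'_0=1$. Here $\Delta V'\le1-\alpha$,
$W'\equiv1$ and $R'=(1-\alpha)R$. In this model, let the members start from
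the shares $\beta r^k_0$ and let the outsider use $\hl$. Denote the members'
shares by $s^k$ and the prices by $\psi$.

Then $\psi$ is a positive price process and
$\psi\ge\sum_ks^k_-\lambda^k$. By concavity of the logarithm,
\[
s^k=\beta r^k_0\,\e\bigl((1-\alpha)(\lambda^k/\psi-1)\cint R\bigr)
\ge\beta r^k_0e^{(1-\alpha)z^k(\psi)} .
\]
For $\pi=\alpha\phi+(1-\alpha)\psi$, inequality \eqref{convex} now gives
\begin{equation}
\label{aux}
r^k_0e^{z^k(\pi)}\le\beta^{-1}s^ke^{\alpha z^k(\phi)} .
\end{equation}
Let $\tau=\inf\{t:\alpha\max_kz^k_t(\phi)>\epsilon_0\}$. For $t\le\tau$, the
left limit of the right-hand side of \eqref{aux} is at most
$(1-\alpha)s^k_{t-}$. So \eqref{feas} holds and Lemma~\ref{l-att} applies. On
the event in the statement $\tau=\infty$, and the claim follows from
\eqref{aux} because $\beta^{-1}s^k\le1$. \qed

\bigskip
Now we set up the duality. Let $\Z$ be the set of processes
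$z=(z^k_{t\wedge T}(\pi))_{k\le K}$, where $\pi$ is a regular price process
and $T$ is a bounded stopping time with $H_T$ bounded. Such stopping times
can be chosen to increase to infinity, since $\Delta H\le1$.

Let $\A$ be the set of jointly measurable maps
$a\colon\Omega\times[0,\infty]\to[0,1]^K$ which are non-increasing in $t$.
They need not be adapted or right-continuous. For $a\in\A$ and $z$ in the
convex hull of $\Z$, put
\[
\langle a,z\rangle=\E\sum_ka^k\cint z^k_\infty\in[-\infty,\infty).
\]
By \eqref{reg} and \eqref{zbounds}, the positive variation of each $z^k$ is
integrable. So this expression is well defined and, for fixed $z$, is bounded
above on $\A$. Define
\[
v(a)=\inf_{z\in\Z}\langle a,z\rangle\le0,\qquad
\A_0=\{a\in\A:v(a)>-\infty\}.
\]

\begin{lemma}
\label{l-dual}
For every $a\in\A_0$ there are weights $w$ with $w_\infty\ge a_\infty$ and
$\E\Gamma_\infty<\infty$.
\end{lemma}

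\pf{Proof} Let $w$ be the optional projection of the bounded \cadlag\ process
$a_+=(a_{t+})_{t\ge0}$. It is \cadlag, and
$\E(a^k_+\cint G_\infty)=\E(w^k\cint G_\infty)$ for every adapted
non-decreasing \cadlag\ process $G$ \cite[VI.47, VI.57]{DM}. Since $a$ is
non-increasing, each $w^k$ is a supermartingale, and
$w_t\ge\E(a_\infty\mid\F_t)$. Hence $w_\infty\ge a_\infty$.

We first bound the effect of replacing $a$ by $a_+$. For $x\in(0,1)$, let
$\tau=\inf\{t:w^k_t<x\}$. If $t>0$ and $w^k_{t-}<x$, then $t>\tau$. Therefore
\[
\E\sum_{t>0}(a^k_t-a^k_{t+})\I(w^k_{t-}<x)
\le\E\,a^k_{\tau+}\I(\tau<\infty)=\E\,w^k_\tau\I(\tau<\infty)\le x .
\]
Integration with respect to $dx/x$ over $(0,1)$ gives
$\E\sum_{t>0}(a^k_t-a^k_{t+})\ln(1/w^k_{t-})\le1$. Next,
$q\ge w^k_-\lambda^k/(2K)$, so $\Delta z^k(q)=\ln g^k\le\ln(2K/w^k_-)$. Thus
\[
\E\sum_{t>0}(a^k_t-a^k_{t+})\bigl(\Delta z^k_t(q)\bigr)^+\le1+\ln(2K).
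\]

Take the element of $\Z$ given by $q$ and a stopping time $T$. Applying the
projection property to its positive and negative variations, we obtain
\[
v(a)\le\E\sum_kw^k\cint z^k(q)_T+K(1+\ln(2K)).
\]
By \eqref{wz} and \eqref{comp}, the expectation on the right equals
$\E J^0_T-\E\Gamma_T$. Hence $\E\Gamma_T\le K(2+\ln(2K))-v(a)$, and we let
$T\to\infty$. \qed

\bigskip
The set $\A_0$ contains $0$. Together with any sequence $a_1,a_2,\dots$, it
contains $\sum_i2^{-i}a_i/(1+|v(a_i)|)$. Hence
$\sum_k\P(a^k_\infty>0)$ attains its maximum over $\A_0$ at some $a^*$, and
\begin{equation}
\label{max}
a^k_\infty=0\ \text{ a.s.\ on }B_k:=\{a^{*k}_\infty=0\}
\quad\text{for all }a\in\A_0,\ k\le K .
\end{equation}

\begin{lemma}
\label{l-sep}
For every $k\le K$ and $\epsilon\in(0,1)$, there are a regular price process
$\phi$ and a number $\alpha\in(0,\epsilon]$ such that, outside an event of
probability at most $2\epsilon$,
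\[
\alpha\max_{j\le K}\sup_tz^j_t(\phi)\le\epsilon,\qquad\text{and}\qquad
\limsup_{t\to\infty}\alpha z^k_t(\phi)\le1-1/\epsilon\ \text{ on }B_k .
\]
\end{lemma}

\pf{Proof} \emph{Step 1.} Let
$\mathcal C=\{a\in\A:\E(a^k_\infty\I_{B_k})\ge\epsilon^3/2\}$. We show that
some $Z$ in the convex hull of $\Z$ satisfies
\begin{equation}
\label{sep}
\langle a,Z\rangle\le-K\quad\text{for all }a\in\mathcal C .
\end{equation}
We may assume that $\mathcal C$ is not empty. Regard it as a subset of the
$L^2$ space of the finite measure on $\Omega\times[0,\infty]$ which is the
sum of $\P(d\omega)e^{-|R_t|}d|R_t|$ and a copy of $\P$ placed at $t=\infty$.
The set $\mathcal C$ is convex and bounded. It is closed, because a
convergent sequence has an a.e.\ convergent subsequence, and the pointwise
upper limit of elements of $\A$ belongs to $\A$. So $\mathcal C$ is weakly
compact.

For $z\in\Z$, the measure $dz$ is absolutely continuous with respect to
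$d|R|$, so $\langle a,z\rangle$ depends only on the class of $a$ in $L^2$.
The sets $\{a\in\mathcal C:\langle a,z\rangle\ge-K-1\}$ are convex, and they
are closed by Fatou's lemma. By \eqref{max}, $\mathcal C$ does not meet
$\A_0$, so their intersection over $z\in\Z$ is empty. By weak compactness, it
is already empty for finitely many elements $z_1,\dots,z_d$.

Consider those vectors $(\langle a,z_i\rangle)_{i\le d}$, $a\in\mathcal C$,
whose coordinates are all finite. They form a convex set disjoint from
$[-K-1,\infty)^d$. By separation in $\R^d$, there is a probability vector
$\theta$ with $\sum_i\theta_i\langle a,z_i\rangle\le-K-1$ on this set. The
functionals are bounded above, so after a small change of $\theta$ we have
all $\theta_i>0$ and the bound $-K$. This bound then holds on the whole of
$\mathcal C$, since the sum equals $-\infty$ for the remaining $a$. Thus
$Z=\sum_i\theta_iz_i$ satisfies \eqref{sep}.

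\emph{Step 2.} The variable $m=\sum_j\sup_tZ^j_t$ is a sum of non-negative
integrable terms. Put
\[
c=\E m+K,\qquad A=B_k\cap\{Z^k_\infty>-c/\epsilon^3\}.
\]
We claim that $\P(A)<\epsilon^3$. Suppose not. By right-continuity, there are
rational-valued random times $\sigma_j$ with
$Z^j_{\sigma_j}\ge\sup_tZ^j_t-1$. The map
\[
a^j_t=\frac12\I(t\le\sigma_j)+\frac{\epsilon^3}{2\P(A)}\I_A\I(j=k)
\]
belongs to $\mathcal C$, and
$\langle a,Z\rangle>\frac12(\E m-K)-\frac c2=-K$. This contradicts
\eqref{sep}.

\emph{Step 3.} Let $z_i$ correspond to the pair $(\pi_i,T_i)$. Define the
regular price process
\[
\phi_t=\sum_i\theta_i\bigl(\pi_{i,t}\I(t\le T_i)+\hl_t\I(t>T_i)\bigr).
\]
By \eqref{convex}, $z^j(\phi)\le Z^j+\eta$ for all $j$, where
\[
\eta=\sum_{i,j}\theta_i\sup_{t\ge T_i}
\bigl(z^j_t(\hl)-z^j_{T_i}(\hl)\bigr).
\]
By \eqref{comp}, $(\lambda^j/\hl-1)\cint R$ is a local supermartingale, so
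$e^{z^j(\hl)}$ is a positive supermartingale. By the maximal inequality, each
supremum in $\eta$ exceeds $x>0$ with probability at most $e^{-x}$. Hence
$\E\eta\le K$ and $\E(m+\eta)\le c$.

Take $\alpha=\epsilon^2/c\le\epsilon$. By Markov's inequality, the event
$A\cup\{\alpha(m+\eta)>\epsilon\}$ has probability at most $2\epsilon$. Both
required inequalities hold outside it. \qed

\pf{Proof of Theorem~\ref{t-kill}} Let $w^*$ be the weights that
Lemma~\ref{l-dual} associates with $a^*$. They do not depend on the initial
shares, and the first claim follows from \eqref{equiv}. Also,
$\{w^{*k}_\infty=0\}\subseteq B_k$ a.s.

Fix the initial shares and take $\epsilon_0$ from Lemma~\ref{l-small}. For
each $k\le K$ and $i\ge1$, apply Lemma~\ref{l-sep} with
$\epsilon=4^{-i}\epsilon_0$, and then Lemma~\ref{l-small}. This gives an
attainable price process $\pi_{k,i}$ such that
\[
\limsup_{t\to\infty}\ln r^k_t(\pi_{k,i})\le1-4^i
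\]
on $B_k$, outside an event of probability at most $2\cdot4^{-i}$. By the
Borel--Cantelli lemma, a.s.\ on $B_k$ this inequality holds for all large
$i$.

By Lemma~\ref{l-att}, the process $\pi=K^{-1}\sum_{k,i}2^{-i}\pi_{k,i}$ is
attainable, and a.s.\ on $B_k$
\[
\limsup_{t\to\infty}\ln r^k_t(\pi)\le K^{-1}2^{-i}(1-4^i)
\]
for all large $i$. Letting $i\to\infty$ proves the second claim. \qed

\pf{Proof of Proposition~\ref{p-jumps}} If $X$ is continuous, then $g^k=1$,
and the first claim follows from Lemma~\ref{l-ent}.

For the second claim, recall that
$(\sqrt u-\sqrt v)^2\le D(u,v)\le(u-v)^2/v$. On the event in question, $w^k$
is bounded away from zero, and $\sum_t(\Delta w^k_t)^2<\infty$ by
Lemma~\ref{l-ent}. If either the $k$-th series in (b) or
$\sum_t(g^k_t-1)^2$ converges, then $g^k_t\in[1/2,2]$ for all but finitely
many $t$, and the same bounds show that the other series converges too.

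Since $\hl\ge c$ and $q\ge c/2$, there is a constant $C$ such that
\[
\sum_t\bigl(g^k_t-\ell^k_t(\hl)\bigr)^2
\le C\,\|\bl-\hl\|^2\cint|R|_\infty .
\]
By (a), $\|\bl-\hl\|^2\cint H_\infty<\infty$. Applying \eqref{comp} at the
first time when $\|\bl-\hl\|^2\cint H$ reaches a given level, we see that the
right-hand side is a.s.\ finite on our event. So $g^k$ may be replaced by
$\ell^k(\hl)$, which proves the claim. \qed

\pf{Proof of Theorem~\ref{t-spec}} For specialist $n$ we have
\[
(\lambda^n/\hl-1)\Delta R=(\Delta R^n-|\Delta R|\hl^n)/\hl^n .
\]
Hence the series in the theorem converges if and only if the series in
Proposition~\ref{p-jumps} converges for every member.

Suppose the team is survival, and take weights from Corollary~\ref{c-team}. A
bounded supermartingale is a semimartingale on $[0,\infty]$, and
$\inf_t|w_t|>0$. So $S=w/|w|$ is a semimartingale on $[0,\infty]$. As
$\bl=S_-$, condition (a) gives $\|\hl-S_-\|^2\cint H_\infty<\infty$. Because
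$H_\infty=\infty$, this forces $S_\infty\ge c$. Thus all $w^n_\infty>0$, and
the series converges by Proposition~\ref{p-jumps}.

Conversely, let $S$ be as in the statement. Replacing $S^n$ by
$(S^n\vee c)\wedge1$ preserves the semimartingale property and does not
increase $\|\hl-S_-\|$. So assume that $c\le S\le1$. Then
$S^n=S^n_0+L^n+A^n$, where $L^n$ is a local martingale and $A^n$ is
predictable with a.s.\ finite total variation on $[0,\infty)$. Put
\[
G=c^{-1}\sum_n\operatorname{Var}(A^n),\qquad U=1/\e(G),\qquad w=US .
\]
The process $U$ is predictable and non-increasing, $0<U_\infty\le U\le1$, and
$dU=-U\,dG$. Therefore
\[
dw^n=U\,dL^n+U\,(dA^n-S^n_-\,dG),
\]
and the last term is non-positive. So $w$ are weights with all
$w^n_\infty>0$. Their mixture $\bl=S_-/|S_-|$ satisfies
$|\bl-\hl|\le2|S_--\hl|$, which gives (a) because $\hl\ge c$. Condition (b)
follows from Proposition~\ref{p-jumps}, and Corollary~\ref{c-team} applies.
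\qed

\pf{Proof of Proposition~\ref{p-ex}} 1) For any weights, $\bl_t$ converges on
$\{|w_\infty|>0\}$. The function $p$ spends infinite time both below $0.3$
and above $0.7$, so (a) fails on this event. Hence $w^*_\infty=0$ a.s., and
Theorem~\ref{t-kill} provides a strategy under which $\rho_t\to0$.

Now let the outsider use $\hl$. Put $u=r^1/\rho$, $y=1/\rho$ and $b=u-p$.
Then $\pi^1=p+\rho b$, and \eqref{shares} gives
\[
\dot u=-\frac{u(1-u)}{\pi^1\pi^2}\,\frac by,\qquad
\dot y=\frac{1-\rho}{\pi^1\pi^2}\,b^2 .
\]
Since $u$ moves towards $p\in[1/4,3/4]$, it stays in a compact subset of
$(0,1)$, and so does $\pi^1$. Hence, for some $c,C>0$ and almost all $t$,
\[
0\le\dot y\le Cb^2,\qquad \frac{d|b|}{dt}\le-\frac{c|b|}{y}+|\dot p| .
\]
The first inequality shows that $y=O(t)$. As $t\dot p_t\to0$, the second one
then implies $b\to0$, and therefore $y=o(t)$. The function $\chi=t|b|/y$
satisfies
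\[
\dot\chi\le y^{-1}\bigl(t|\dot p|-(c-y/t)\chi\bigr),
\]
so it is bounded. Thus $-\dot\rho=\dot y/y^2\le C\chi^2/t^2\le C'/t^2$, and
$\rho_\infty\ge\rho_t-C'/t$. The right-hand side is positive for large $t$,
because $t\rho_t\to\infty$. So $r^1=u\rho$ and $r^2=(1-u)\rho$ stay away from
zero.

2) In the first filtration, $\sum_{2^i\le t}\zeta_i/i$ is an $L^2$-bounded
martingale. So $\hl=S_-$ for a semimartingale $S$ on $[0,\infty]$, and
Theorem~\ref{t-spec} applies.

In the second filtration, all weights are non-increasing. Hence $\bl$ has
finite total variation on $\{|w_\infty|>0\}$. Where (a) holds as well, there
are points $t_i\in(2^i,2^{i+1}]$ with $\bl^1_{t_i}-p_{t_i}=O(2^{-i/2})$, so
$\sum_i|p_{t_i}-p_{t_{i-1}}|<\infty$. But $\sum_i\zeta_i/i$ converges a.s.,
so $|p_{t_i}-p_{t_{i-1}}|$ is of exact order $1/i$. Thus $w^*_\infty=0$ a.s.,
and Theorem~\ref{t-kill} applies.

3) The weights $w_t=(1,1/(t+1))$ give $\bl=\hl$, so member 1 is safe by
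Theorem~\ref{t-safe} and Proposition~\ref{p-jumps}. Since $\hl^2_t\to0$,
condition (a) excludes $w^2_\infty>0$, so $w^{*2}_\infty=0$ a.s. For the team
consisting of member 1 alone, $\bl=(1,0)$ on $\{w_\infty>0\}$. The integrand
in (a) is then at least $1/(t+2)$, so $w^*_\infty=0$ a.s. In both cases we
apply Theorem~\ref{t-kill}. \qed

\pf{Proof of Proposition~\ref{p-iid}} Here $W\equiv1$, $R=X$, $H=V$ and
$\hl=p$. By linear independence, $p$ is strictly positive. The series in
Proposition~\ref{p-jumps} is
\[
\sum_i\delta_i^2\bigl((\lambda^k/p-1)\xi_i\bigr)^2 .
\]
Its terms are independent, non-negative and uniformly bounded, and
$\E((\lambda^k/p-1)\xi_1)^2>0$ unless $\lambda^k=p$. So it converges a.s.\ if
$\lambda^k=p$ or $\sum_i\delta_i^2<\infty$, and diverges a.s.\ otherwise.

If one of the two conditions of the proposition holds, take constant weights
with $\bl=p$, concentrated on a member who uses $p$ if there is one. Then (a)
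and (b) hold, and the team is survival.

Conversely, let the team be survival and take weights from
Corollary~\ref{c-team}. Since $H_\infty=\infty$, condition (a) gives
$p=\sum_kw^k_\infty\lambda^k/|w_\infty|$, so $p$ lies in the convex hull. For
some $k$ we have $\P(w^k_\infty>0)>0$, and then the series above converges
with positive probability. Hence $\lambda^k=p$ or
$\sum_i\delta_i^2<\infty$. \qed

\end{document}
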